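# Norm Lower Bounds for Fully-Connected Representations of Typical Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Xu, Galanti and Poggio (2023) bound the test error of a convolutional ReLU network by the product of its filter norms. On a binary tree of depth $L$, this product is $2^{L(L-1)/4}$ times smaller than the product of Frobenius norms of the same network written with dense matrices. That comparison leaves open whether some other fully-connected network computes the function more cheaply.

We show that typically none does, up to lower-order terms in the exponent. Our lower bound holds for every non-overlapping convolutional network of at least polylogarithmic fan-in whose filters satisfy an explicit balance condition. Gaussian filters satisfy this condition when the layers shrink fast enough. The competing network may have any depth and width, and below the bound it cannot even reach ramp loss $0.49$ on a suitable distribution. For arbitrary layered graphs, we show that the largest possible advantage is governed by an entropy of paths.

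## 1 Introduction

Norm-based generalization bounds assign a number to a list of weights, while the test error depends only on the function computed. This matters when such bounds are used to compare architectures, since a function can look expensive merely because it is written in a wasteful form.

Galanti et al. (2023) prove a bound for sparse networks that scales with the product $\rho(w)$ of the filter norms. They compare it with the bound of Golowich et al. (2018), which scales with the product of the Frobenius norms of the full layer matrices. A convolutional layer with $d_l$ positions contains $d_l$ copies of its filter, so the second product exceeds the first by the factor
$$\Gamma=\sqrt{d_1d_2\cdots d_L}.$$
For a binary tree, $\Gamma$ is superpolynomial in the number of pixels.

This factor can be entirely spurious. Suppose the patches do not overlap and the filters and inputs are nonnegative. The network is then a linear function of norm at most $\rho(w)$, and a single dense layer computes it at that cost. Two questions follow. **(a)** *For typical filters, how much of $\Gamma$ survives when the fully-connected network is chosen optimally?* **(b)** *How large can the surviving factor be for a given sparse architecture?*

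### 1.1 Related Work

**Norm-based bounds.** Neyshabur et al. (2015), Golowich et al. (2018) and Sellke (2023) bound the Rademacher complexity by the product of Frobenius norms, with successively milder depth factors. Long and Sedghi (2020), Ledent et al. (2021) and Galanti et al. (2023) exploit convolutional structure. These are upper bounds, and they do not address the cheapest representation of a given function.

**Representation costs.** Minimal norms have been computed for several linear architectures (Gunasekar et al., 2018; Dai et al., 2021). For ReLU networks, Ongie et al. (2020), Parkinson et al. (2024) and Maiale (2026) separate one hidden layer from two. Jacot (2023) bounds the cost at any depth through the singular values of the Jacobian. For a scalar output this gives only the Lipschitz constant, which for non-overlapping networks is at most $\rho(w)$. Huang et al. (2026) give Frobenius-norm upper bounds for sparse compositional functions, and Ongie and Parhi (2026) ask how the representation cost behaves on such functions.

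**Separations between architectures.** Li et al. (2021), Wang and Wu (2023) and Lahoti et al. (2024) obtain polynomial sample-complexity gaps between architectures for equivariant training algorithms. We make no assumption on the algorithm. Safran (2026) proves a depth hierarchy, measured by width, using a distribution built from repeatedly shrunken copies. Our distribution also has nested scales, but our competitor's depth and width are unrestricted.

### 1.2 Contributions

Our main result is a lower bound for each individual network with balanced filters. For random filters it recovers the leading term of $\log\Gamma$, including its constant. The improvement of Galanti et al. therefore holds against every fully-connected network, and it cannot be made larger. We also answer question (b) for every layered graph, up to a polylogarithmic factor per layer.

## 2 Problem Setup

We consider a distribution $P$ on $\mathbb R^N\times\{\pm1\}$ and a sample $S=\{(x_i,y_i)\}_{i=1}^m$ drawn from it. We write $\sigma$ for the ReLU, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

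### 2.1 Margin Bounds

A fully-connected network of depth $L'$ is a scalar function $h_V=z^{L'}$, where
$$z^1(x)=V^1x+b^1,\qquad z^{l+1}(x)=V^{l+1}\sigma(z^l(x))+b^{l+1}.$$
Its norm is $\tilde\rho(V)=\prod_l\|V^l\|_F$. Depth, widths and biases are unrestricted. We set
$$\operatorname{cost}(f)=\inf\{\tilde\rho(V): h_V=f\text{ on nonnegative inputs}\}.$$

The ramp loss is $\ell(t)=\min(1,\max(0,1-t))$, and $\mathcal L_P(h)=\mathbb E\,\ell(yh(x))$. A constant function achieves loss $1/2$ when the labels are uniform.

A *Frobenius margin bound* is a quantity $\mathcal B(V,S)$ with two properties. First, with probability at least $1-\delta$, it is at least $\mathcal L_P(h_V)$ for all networks to which it applies. Second,
$$\mathcal B(V,S)\ge \frac{\tilde\rho(V)}{m}\sqrt{\textstyle\sum_i\|x_i\|^2}.$$
The three Frobenius-norm estimates cited above give bounds of this kind through the usual ramp-loss argument.

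### 2.2 Architectures

**Convolutional networks.** Layer $l\in\{0,\dots,L\}$ has $d_l$ neurons with $c_l$ channels each, where $L\ge2$ and $d_L=c_L=1$. The neurons of layer $l$ read disjoint patches of $k_l$ neurons, so $d_{l-1}=k_ld_l$. They share a filter $w^l\in\mathbb R^{c_l\times n_l}$ of fan-in $n_l=k_lc_{l-1}$. With $N=c_0d_0$ and $W^l=I_{d_l}\otimes w^l$, the network is
$$u^0(x)=x,\qquad u^l(x)=W^l\sigma(u^{l-1}(x)),\qquad f_w=u^L.$$
All our inputs are nonnegative, so the ReLU on the input has no effect.

**Norms.** Let $\rho(w)=\prod_l\|w^l\|_F$. Since $\|W^l\|_F=\sqrt{d_l}\,\|w^l\|_F$, we have
$$\operatorname{cost}(f_w)\le\Gamma\rho(w).\tag{1}$$

**General sparse networks.** An architecture is a layered graph $G$ with $|G|$ neurons and one output, in which every neuron lies on an input–output path. Each neuron applies its own filter $w^l_j$ to the rectified outputs of its predecessors. Following Galanti et al., we set $\rho(w)=\prod_l\max_j\|w^l_j\|_F$.

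## 3 Theoretical Results

A lower bound must exclude filters of one sign, as well as filters that ignore part of their patch.

**Definition 3.1.** A nonzero matrix $w\in\mathbb R^{c\times n}$ is *$\alpha$-balanced*, for $\alpha>0$, if

- **(B1)** $\|\sigma(w^\top b)\|_1\ge\alpha\sqrt n\,\|w\|_2\|b\|$ for every $b\in\mathbb R^c$;
- **(B2)** the geometric mean of the numbers $|w_{ij}|$ is at least $\alpha\|w\|_2/\sqrt n$.

Condition (B1) says that every combination of rows has substantial weight of both signs. It forces $c\le n$ and $\alpha\le1/2$.

**Theorem 3.2.** *Let $f_w$ be a convolutional network with $\alpha$-balanced filters. Put $\kappa=4N(2/\alpha)^L$, and assume $n_l\ge C\alpha^{-4}(L\log\kappa)^3$ for $l\ge2$. There are a distribution $P$ and a number $R>0$ with the following properties.*

*(a) Almost surely, $x$ is positive, $f_w(x)=y$, every input patch has norm in $[R,2R]$, and $\|x\|\prod_l\|w^l\|_2\le\kappa^{7L^2}$.*

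*(b) Every fully-connected network with*
$$\tilde\rho(V)\le(\alpha^2/C)^L\;\Gamma\prod_{l=1}^L\|w^l\|_2\tag{2}$$
*has $\mathcal L_P(h_V)\ge0.49$. In particular, $\operatorname{cost}(f_w)$ is at least the right side of (2).*

Since $\|w^l\|_F\le\sqrt{c_l}\,\|w^l\|_2$, the bounds (1) and (2) differ by at most $C\sqrt{c_l}/\alpha^2$ per layer. This loss does not involve the numbers of positions. The proof is outlined in Section 3.1 and given in Appendix A.

**Random filters.** A *Gaussian* filter has i.i.d. mean-zero normal entries. A *centered Gaussian* filter is obtained from one by subtracting the mean of each row.

**Proposition 3.3.** *Let $0<\eta\le1$. Let $w\in\mathbb R^{c\times n}$ be Gaussian with $n\ge(2+\eta)c$, or centered Gaussian with $n\ge(1+\eta)c$. Then $w$ is $(\eta^2/C)$-balanced with probability at least $1-Ce^{-\eta^2n/C}$.*

The ratio $2$ is the classical threshold for a Gaussian matrix to have a positive null vector (Wendel, 1962). Taking $\eta=1$ and applying Theorem 3.2 answers question (a).

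**Corollary 3.4.** *Fix $k\ge2$. Let all kernel sizes equal $k$, and let $c_0=\dots=c_{L-1}=c\ge C_kL^6$. Draw Gaussian filters (for $k\ge3$) or centered Gaussian filters (for $k\ge2$). With probability at least $1-CLe^{-c/C}$, Theorem 3.2 applies with an absolute constant $\alpha$, and*
$$\frac{k^{L(L-1)/4}}{(C\sqrt c)^{L}}\;\le\;\frac{\operatorname{cost}(f_w)}{\rho(w)}\;\le\;k^{L(L-1)/4}.$$
*If $c=d_0^{o(1)}$, the ratio is $k^{(1/4-o(1))L^2}$.*

Uncentered filters on a binary tree are covered when the channel counts decrease slowly. Take $c_l=(2L-l)c$ for $l<L$, with $c$ a sufficiently large polynomial in $L$, and take $\eta=1/L$. The ratio is then $2^{L^2/4-O(L\log L)}$ with high probability.

**Comparison with the bound of Golowich et al. (2018).** Theorem 3.2 concerns the loss as well as exact representation. It therefore applies to whichever fully-connected network a learner outputs.

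**Corollary 3.5.** *Take a network for which the conclusion of Corollary 3.4 holds, scaled so that $\rho(w)=1$. Let $P,R$ be as in Theorem 3.2, and put $m_0=d_1R^2$. The bound of Galanti et al. for $f_w$ is*
$$O_k\Big(\sqrt{Lm_0/m}+\sqrt{\log(2/\delta)/m}\Big).$$
*With probability at least $1-\delta$, any given Frobenius margin bound is at least $0.49$ for all networks to which it applies, provided that*
$$m\le (Cc)^{-L}\,k^{L(L-1)/2}\,m_0 .$$

*Proof.* For the first claim, substitute the pixel bound $2R$ and $\prod_lk_l=kd_1$ into Theorem 3.2 of Galanti et al. For the second, networks satisfying (2) have loss at least $0.49$. All other networks have $\mathcal B(V,S)\ge\tilde\rho(V)\sqrt{m_0/m}\ge1$. ∎

**General architectures.** For a distribution $q$ on the input–output paths of $G$, let $q_l$ be the law of the neuron visited in layer $l$. With $H$ the Shannon entropy in nats, define
$$\Gamma(G)=\max_q\exp\Big(\tfrac12\sum_{l=1}^LH(q_l)\Big).$$

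**Theorem 3.6.** *Every network on $G$ satisfies $\operatorname{cost}(f_w)\le\Gamma(G)\rho(w)$. Conversely, there are a network on $G$ with $\operatorname{poly}(|G|)$ channels and a distribution $P$ with $f_w(x)=y$ almost surely, such that $\mathcal L_P(h_V)\ge0.49$ whenever*
$$\tilde\rho(V)\le(L\log|G|)^{-CL}\,\Gamma(G)\rho(w).$$

We have $\Gamma(G)=\sqrt{d_1\cdots d_L}$ exactly when some random path is uniform in each of the layers $1,\dots,L$. This includes overlapping circular convolutions. In general $\Gamma(G)$ can be far smaller. Join $L-1$ disjoint branches at the output, where branch $l$ has $b$ neurons in layer $l$ and one in every other layer. Then $\sqrt{d_1\cdots d_L}\ge b^{(L-1)/2}$, while $\Gamma(G)\le L^{L/2}\sqrt b$.

### 3.1 Proof Sketch

We build the input in $L-1$ stages, each at a much finer scale than the last. Stage $l$ chooses a random activation pattern for layer $l$ of $f_w$. It then moves to a point with that pattern at which all of layer $l+1$ vanishes. Balance guarantees that such a point exists. The label is encoded by a final small step.

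A fully-connected network cannot anticipate these choices. Any fixed hyperplane is unlikely to pass near the next point, so the first $l$ layers are almost affine near the point reached after stage $l-1$. This step is a continuous analogue of random restrictions in circuit complexity.

Layer $l$ of the competitor is thus committed before the $l$th pattern is drawn. It must divide its Frobenius norm among $d_l$ positions, and it loses a factor $\sqrt{d_l}$ in geometric mean. A determinant argument shows that these losses multiply. We end with a direction that flips the label but barely changes the competitor's output.

## 4 Conclusions

For typical filters, the advantage of filter norms over the product of Frobenius norms belongs to the function computed. Changing the depth, width or weights of the fully-connected network removes only a lower-order part of it.

The result has limits. The hard distribution depends on the filters, and its normalized margin is quasi-polynomially small in the setting of Corollary 3.4. Related separations at inverse-polynomial accuracy meet barriers from circuit complexity (Vardi and Shamir, 2020). We bound the margin loss, and make no claim about the zero-one error or about bounds based on other norms or on parameter counts. Bounded fan-in, typical filters on overlapping patches, and the remaining factor $\prod_l\sqrt{c_l}$ are left open.

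## References

- Dai, Karzand, Srebro (2021). Representation costs of linear neural networks: analysis and design. NeurIPS.
- Galanti, Xu, Galanti, Poggio (2023). Norm-based generalization bounds for compositionally sparse neural networks. arXiv:2301.12033.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Gordon (1985). Some inequalities for Gaussian processes and applications. Israel J. Math. 50.
- Gunasekar, Lee, Soudry, Srebro (2018). Implicit bias of gradient descent on linear convolutional networks. NeurIPS.
- Huang, Fiorito, Rosasco, Poggio (2026). Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608.
- Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR.
- Lahoti, Karp, Winston, Singh, Li (2024). Role of locality and weight sharing in image-based tasks. arXiv:2403.15707.
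- Ledent, Mustafa, Lei, Kloft (2021). Norm-based generalisation bounds for multi-class convolutional neural networks. arXiv:1905.12430.
- Li, Zhang, Arora (2021). Why are convolutional nets more sample-efficient than fully-connected nets? ICLR.
- Long, Sedghi (2020). Generalization bounds for deep convolutional neural networks. ICLR.
- Maiale (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. COLT.
- Ongie, Parhi (2026). Representation costs in data science. arXiv:2606.14954.
- Ongie, Willett, Soudry, Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR.
- Parkinson, Ongie, Willett, Shamir, Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. COLT.
- Safran (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
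- Sellke (2023). On size-independent sample complexity of ReLU networks. arXiv:2306.01992.
- Vardi, Shamir (2020). Neural networks with small weights and depth-separation barriers. NeurIPS.
- Wang, Wu (2023). Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.
- Wendel (1962). A problem in geometric probability. Math. Scand. 11.

## A Proofs

In Sections A.1–A.5 we assume the hypotheses of Theorem 3.2. Rescaling the filters and the input, we may take $\|w^l\|_2=1$ for all $l$. Put
$$\theta=\alpha^2/8,\qquad T=L\log\kappa,\qquad \omega=\kappa^{-6L},$$
and note that $\kappa\ge128$.

### A.1 Random Gates

Let $A\in\mathbb R^{c\times n}$ be one of the filters. A *gate* is an $n\times n$ diagonal $0/1$ matrix with at most $\alpha^2n/4$ zeros on its diagonal. A *random gate* has independent diagonal entries, each zero with probability $\theta$, conditioned on being a gate. By Markov's inequality, the conditioning at most doubles any probability.

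**Lemma A.1.** *For every gate $\Delta$, the least singular value of $A\Delta$ is at least $\alpha/2$, and $A\Delta\nu=0$ for some $\nu\in[\alpha/2,2]^n$. For a random gate and a fixed unit vector $z$,*
$$\mathbb P\Big(\operatorname{dist}(z,\operatorname{row}(A\Delta))<\tfrac{\alpha}{4\sqrt n}\Big)\le2e^{-\alpha^4n/128}.$$

*Proof.* By Cauchy–Schwarz, the deleted coordinates of $A^\top b$ have $\ell_1$ norm at most $\frac\alpha2\sqrt n\|b\|$. Hence (B1) gives
$$\|\sigma(\Delta A^\top b)\|_1\ge\tfrac\alpha2\sqrt n\,\|b\|.\tag{3}$$
The singular value bound follows.

The left side of (3) is the support function of the convex set $A\Delta[0,1]^n$. This set therefore contains the ball of radius $\frac\alpha2\sqrt n$, and in particular the point $-\frac\alpha2A\Delta\mathbf 1$. Adding $\frac\alpha2\mathbf 1$ to a preimage in $[0,1]^n$ gives $\nu$.

For the last claim, we may assume that $\|z-\Delta A^\top b\|<\alpha/4$ for some gate and some $b$, since otherwise the probability is zero. Then $\|b\|\ge3/4$, and (3) applied to $\pm b$ gives $\|z\|_1\ge\frac\alpha2\sqrt n$. By Cauchy–Schwarz, at least $\alpha^2n/16$ coordinates satisfy $|z_j|\ge\alpha/(4\sqrt n)$. The event in question requires the random gate to delete none of them. This has probability at most $2(1-\theta)^{\alpha^2n/16}$. ∎

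**Lemma A.2.** *Let $a$ be a row of $A$, and suppose $n\ge2T^3/\theta$. Let $\|\cdot\|_*$ be an inner-product norm with $\|z\|\le\|z\|_*\le e^T\|z\|$ for all $z$. For a random gate,*
$$\mathbb E\Big[\frac1n\sum_{j}\log\|a_je_j\|_*+\frac12\log(\theta n)-\log\|\Delta a\|_*\Big]_+\le C.$$

*Proof.* Let $x_j=a_je_j$ and $t_j=\|x_j\|_*$, ordered so that $t_1\ge\dots\ge t_n>0$. We first show that, for every $q\le n$ and $r>0$,
$$\mathbb P(\|\Delta a\|_*\le r)\le\frac{C(1+r/t_q)}{\sqrt{\theta q}}.\tag{4}$$
This is a form of the Kolmogorov–Rogozin inequality, and we use Esseen's Fourier method.

It suffices to treat unconditioned entries. Let $g$ be a standard Gaussian vector for $\langle\cdot,\cdot\rangle_*$. Using $|\theta+(1-\theta)e^{is}|\le e^{-\theta(1-\cos s)/2}$ and Hölder's inequality, we get
$$\mathbb E\,e^{-\|\Delta a\|_*^2/(2r^2)}=\mathbb E\,e^{i\langle g,\Delta a\rangle_*/r}\le\max_{j\le q}\mathbb E\exp\Big(-\frac{\theta q}2\Big(1-\cos\frac{\langle g,x_j\rangle_*}{r}\Big)\Big).$$
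Modulo $2\pi$, the argument of the cosine has density at most $1+r/t_q$. Also $\int_{-\pi}^{\pi}e^{-\lambda(1-\cos s)}ds\le C/\sqrt\lambda$. Markov's inequality now gives (4).

Since $\sum_jt_j^2\le e^{2T}$, we have $\sqrt q\,t_q\le e^T$ for all $q$. Put $q_0=\lceil T^2/\theta\rceil\le n/T$ and
$$t_*=\max\Big(e^{-T},\ \max_{q\ge q_0}\sqrt q\,t_q\Big).$$
Then $t_q\le t_*/\sqrt q$ for $q\ge q_0$, and $t_q\le e^{2T}t_*/\sqrt q$ for all $q$. Using $n!\ge(n/e)^n$, we obtain
$$\frac1n\sum_q\log t_q\le\log t_*-\frac12\log n+\frac52.$$

It remains to bound the mean of $Z=[\log(\sqrt\theta\,t_*/\|\Delta a\|_*)]_+$. Lemma A.1 gives $\|\Delta a\|_*\ge\alpha/2\ge e^{-T}$. Hence $Z\le2T$, and $Z=0$ if $t_*=e^{-T}$. Otherwise, (4) at the maximizing $q$ gives $\mathbb P(Z>s)\le C(e^{-s}+1/T)$. Integrating over $[0,2T]$ finishes the proof. ∎

### A.2 The Distribution

Apply Lemma A.1 to $w^1$ with $\Delta=I$, and let $X_0$ consist of $d_1$ copies of the resulting vector $\nu$. Put $M_1=W^1$. Let $\mathcal K\subset\mathbb R^N$ be the centered cube of side $\alpha/(4\sqrt N)$. Its points have norm at most $\alpha/8$.

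For $l=1,\dots,L-1$, stage $l$ proceeds as follows, with all draws independent.

1. Draw a random gate for each patch read by layer $l+1$, and collect these gates in a diagonal matrix $\Delta_l$. Set $M_{l+1}=W^{l+1}\Delta_lM_l$.
2. By Lemma A.1, choose $\nu_l$, depending only on $\Delta_l$, with entries in $[\alpha/2,2]$ and $W^{l+1}\Delta_l\nu_l=0$. Set $s_l=(2\Delta_l-I)\nu_l$.
3. Draw $g_l$ uniformly from $\mathcal K$, and let $\Pi_l$ be the orthogonal projection onto $\ker M_{l+1}$. Set
$$\xi_l=M_l^+s_l+\Pi_lg_l,\qquad X_l=X_{l-1}+\omega^l\xi_l.$$

The matrix $M_l$ has full row rank and singular values in $[(\alpha/2)^l,1]$. Its pseudoinverse $M_l^+$ is therefore a right inverse, and $\|\xi_l\|\le\kappa/2$.

Finally, put $p=M_L^\top$, draw a uniform sign $y$, and set
$$X=X_{L-1}+y\,\omega^Lp/\|p\|^2.$$
The distribution $P$ is the law of $(\omega^{-L}X,y)$.

Let $\mathcal F_l$ be the $\sigma$-field generated by the first $l$ stages. Let $B_l$ be the closed ball of radius $\kappa\omega^{l+1}$ around $X_l$. Then $X\in B_{L-1}\subset\dots\subset B_0$.

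**Lemma A.3.** *We have $u^l(x)=M_l(x-X_{l-1})$ on $B_{l-1}$, and part (a) of Theorem 3.2 holds.*

*Proof.* Since $\kappa\omega\le\alpha/8$, the ball $B_0$ lies in the positive orthant. This gives the case $l=1$. Assume the formula for $l$. For $x\in B_l$,
$$u^l(x)=\omega^ls_l+M_l\big(\omega^l\Pi_lg_l+x-X_l\big).$$
The second term has norm at most $\omega^l\alpha/4$. So $u^l(x)$ has the signs of $s_l$, and $\sigma(u^l(x))=\Delta_lu^l(x)$. Multiplying by $W^{l+1}\Delta_l$ annihilates $s_l$ and $M_l\Pi_lg_l$, which gives the formula for $l+1$.

In particular $f_w(X)=y\omega^L$, so $f_w(\omega^{-L}X)=y$ by homogeneity. Each patch of $X$ is within $\alpha/8\le\|\nu\|/4$ of $\nu$, and $\|X\|\le\kappa$. The rest of (a) follows. ∎

**Lemma A.4.** *For an $\mathcal F_{l-1}$-measurable unit vector $a$ and numbers $t$ and $r\ge0$,*
$$\mathbb P(|a^\top\xi_l-t|\le r\mid\mathcal F_{l-1})\le\kappa^2r+\omega.$$

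*Proof.* Write $a=M_l^\top b+a'$ with $a'\in\ker M_l$, so that $\|b\|^2+\|a'\|^2\ge1$. Apply Lemma A.1 to each nonzero patch of $b$, after normalizing it. Then apply Markov's inequality to the share of $\|b\|^2$ carried by the patches where the distance bound fails. Outside an event of probability $4e^{-\alpha^4n_{l+1}/128}\le\omega$, this gives
$$\operatorname{dist}^2\big(b,\operatorname{row}(W^{l+1}\Delta_l)\big)\ge\frac{\alpha^2\|b\|^2}{32N}.$$
In that case,
$$\|\Pi_la\|^2=\operatorname{dist}^2(a,\operatorname{row}M_{l+1})\ge\|a'\|^2+(\alpha/2)^{2l}\frac{\alpha^2\|b\|^2}{32N}\ge\kappa^{-2}.$$
Some coordinate of $\Pi_la$ then has magnitude at least $1/(\kappa\sqrt N)$. Given $\Delta_l$, the variable $a^\top\xi_l$ therefore has density at most $4\kappa N/\alpha\le\kappa^2/2$. ∎

### A.3 Linearizing the Competitor

Fix a fully-connected network $h_V$. If $\tilde\rho(V)=0$, it is constant and has loss at least $1/2$, so assume $\tilde\rho(V)>0$. Composing the output with $t\mapsto\sigma(t+1)-1$ adds a layer without changing the norm or the ramp loss. We may therefore assume $L'\ge L$.

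By homogeneity, we can write
$$h_V(\omega^{-L}x)=\omega^{-L}\tilde\rho\; z^{L'}(x),\tag{5}$$
where $\tilde\rho$ is the original norm and $z^1,\dots,z^{L'}$ are the layers of a network whose matrices have Frobenius norm one. From now on $V^l$ denotes these normalized matrices. Note that $z^{L'}$ is a $1$-Lipschitz function of $z^{L-1}$.

Let $\Omega_l$ be the diagonal matrix with entries $\mathbf 1[z_i^l(X_l)>0]$. Define $J_1=V^1$ and $J_{l+1}=V^{l+1}\Omega_lJ_l$. Both $J_l$ and $M_l$ are $\mathcal F_{l-1}$-measurable.

**Lemma A.5.** *Let $\varepsilon$ be the Lipschitz constant of $x\mapsto z^{L-1}(x)-J_{L-1}x$ on $B_{L-2}$. Then $\mathbb P(\varepsilon>\kappa^{-L})\le2\kappa^{-4}$.*

*Proof.* Let $\lambda^1$ be the vector of row norms of $V^1$, and let $\lambda^{l+1}=|V^{l+1}|\lambda^l$, with entrywise absolute values. These vectors are deterministic, and $\|\lambda^l\|\le1$. The number $\lambda_i^l$ bounds both the Lipschitz constant of $z_i^l$ and the norm of row $i$ of $J_l$.

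Let $\varepsilon_i^l\le2\lambda_i^l$ be the Lipschitz constant of $z_i^l(x)-(J_lx)_i$ on $B_{l-1}$. We claim that
$$\mathbb E\,\varepsilon_i^l\le\kappa^{4l}\omega\lambda_i^l\qquad(l\le L-1).\tag{6}$$
For $l=1$ the left side is zero.

For the induction step, let $a$ be row $i$ of $J_l$, and let $U$ be the event that $z_i^l$ has a zero in $B_l$. Comparing such a zero with $X_{l-1}$ shows that, on $U$,
$$|z_i^l(X_{l-1})+\omega^la^\top\xi_l|\le\kappa\omega^l(\omega\|a\|+\varepsilon_i^l).$$
Lemma A.4 then gives the following bound, which is trivial if $a=0$:
$$\|a\|\,\mathbb P(U\mid\mathcal F_{l-1})\le\kappa^3(\omega\|a\|+\varepsilon_i^l)+\omega\|a\|.$$

Write $o=(\Omega_l)_{ii}$ and decompose
$$\sigma(z_i^l)-o\,a^\top x=\big(\sigma(z_i^l)-oz_i^l\big)+o\big(z_i^l-a^\top x\big).$$
On $B_l$, the first term vanishes unless $U$ occurs, and it is always $(\|a\|+\varepsilon_i^l)$-Lipschitz. The Lipschitz constant $\varepsilon_i'$ of the left side on $B_l$ is therefore at most $2\varepsilon_i^l+\|a\|\mathbf 1_U$. Hence
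$$\mathbb E\,\varepsilon_i'\le(\kappa^3+2)(\mathbb E\,\varepsilon_i^l+\omega\lambda_i^l)\le\kappa^{4l+4}\omega\lambda_i^l.$$
Since $\varepsilon_j^{l+1}\le\sum_i|V_{ji}^{l+1}|\varepsilon_i'$, claim (6) follows.

Finally, $\varepsilon^2\le\sum_i2\lambda_i^{L-1}\varepsilon_i^{L-1}$, so $\mathbb E\,\varepsilon^2\le2\kappa^{-2L-4}$. Markov's inequality completes the proof. ∎

### A.4 Accumulating the Losses

**Lemma A.6.** *Suppose $VJ$ is injective and $M$ has $d$ linearly independent rows. Then*
$$\det\big(M(J^\top V^\top VJ)^{-1}M^\top\big)\ge\big(d/\|V\|_F^2\big)^d\det\big(M(J^\top J)^{-1}M^\top\big).$$

*Proof.* Let $Y=M(VJ)^+$. Then $YVJ=M$, and the left side equals $\det(YY^\top)$. Because $J(J^\top J)^{-1}J^\top$ is an orthogonal projection,
$$M(J^\top J)^{-1}M^\top\preceq YVV^\top Y^\top.$$
Write $Y=(YY^\top)^{1/2}O$, where $O$ has orthonormal rows. The determinant of $YVV^\top Y^\top$ is $\det(YY^\top)\det(OVV^\top O^\top)$. By the AM–GM inequality, the second factor is at most $(\|V\|_F^2/d)^d$. ∎

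Let $\Sigma$ be a positive definite matrix indexed by the (neuron, channel) pairs of layer $l$. Let $\mathcal I$ select one uniformly random channel at each neuron, independently. Writing $\Sigma[\mathcal I]$ for the principal submatrix, define
$$\phi_l(\Sigma)=\frac1{d_l}\,\mathbb E_{\mathcal I}\log\det\Sigma[\mathcal I].$$

**Lemma A.7.** *Let $\Sigma$ be fixed, with condition number at most $e^{2T}$, and put $W=W^{l+1}$. There is a function $\zeta\ge0$ of $\Delta_l$, with $\mathbb E\zeta\le C$, such that*
$$\phi_{l+1}(W\Delta_l\Sigma\Delta_lW^\top)\ge\phi_l(\Sigma)+\log(\alpha^4/8)-\zeta.$$

*Proof.* Write $d=d_{l+1}$, $k=k_{l+1}$ and $n=n_{l+1}$. For each patch $v\in[d]$, independently draw a uniform row index $i_v$ and a uniform column index $j_v$ of $w^{l+1}$. Define two vectors supported on patch $v$:

- $F_v$ is row $i_v$ of the filter, multiplied by the gate of that patch;
- $E_v$ is row $i_v$ of the filter, with every entry except entry $j_v$ set to zero.

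Let $Y_v$ be the logarithm of the Gram determinant of $F_1,\dots,F_v,E_{v+1},\dots,E_d$ in the inner product given by $\Sigma$. The left side of the lemma is $\mathbb E_{i,j}Y_d/d$. Moreover,
$$Y_v-Y_{v-1}=2\log\|F_v\|_*-2\log\|E_v\|_*,$$
where $\|z\|_*$ is the $\Sigma$-distance from $z$ to the span of the other $d-1$ vectors.

Those vectors vanish on patch $v$, and they depend neither on its gate nor on $j_v$. For $z$ supported on the patch, we thus have $\lambda_{\min}(\Sigma)\|z\|^2\le\|z\|_*^2\le\lambda_{\max}(\Sigma)\|z\|^2$. After rescaling this norm, Lemma A.2 gives
$$\mathbb E_{j_v}(Y_v-Y_{v-1})\ge\log(\theta n)-\zeta_v,\qquad\zeta_v\ge0,\quad\mathbb E\zeta_v\le C.$$
Sum over $v$, average over the indices, and put $\zeta=\frac1d\sum_v\mathbb E_{i,j}\zeta_v$. We obtain
$$\tfrac1d\mathbb E_{i,j}Y_d\ge\tfrac1d\mathbb E_{i,j}Y_0+\log(\theta n)-\zeta.$$

Let $\mathcal J=\{(v,j_v):v\in[d]\}$. By (B2),
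$$\tfrac1d\mathbb E_{i,j}Y_0\ge\log(\alpha^2/n)+\tfrac1d\mathbb E\log\det\Sigma[\mathcal J].$$
Split $\mathcal I$ into $k$ classes by ordering the $k$ neurons of each patch independently at random. Each class has the law of $\mathcal J$. Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. It gives $k\,\mathbb E\log\det\Sigma[\mathcal J]\ge d_l\phi_l(\Sigma)$. Since $d_l=kd$, the lemma follows. ∎

### A.5 Proof of Theorem 3.2

Part (a) is Lemma A.3. For part (b), let $\hat J_0=I_N$ and
$$\hat J_l=\begin{pmatrix}J_l\\ \kappa^{-l}I_N\end{pmatrix}\quad(1\le l\le L-1),\qquad Q_l=(\hat J_l^\top\hat J_l)^{-1}.$$
Each $\hat J_l$ is obtained from $\hat J_{l-1}$ by left multiplication with a matrix of squared Frobenius norm at most $1+N/\kappa^2\le2$. Applying Lemma A.6 to the rows of $M_l$ selected by $\mathcal I$ gives
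$$\phi_l(M_lQ_lM_l^\top)\ge\phi_l(M_lQ_{l-1}M_l^\top)+\log(d_l/2).$$

The matrix $M_lQ_lM_l^\top$ is $\mathcal F_{l-1}$-measurable, hence independent of $\Delta_l$. Its eigenvalues lie in $[\kappa^{-2},\kappa^{2L-2}]$. Lemma A.7 therefore gives
$$\phi_{l+1}(M_{l+1}Q_lM_{l+1}^\top)\ge\phi_l(M_lQ_lM_l^\top)+\log(\alpha^4/8)-\zeta_l.$$

Rows of $M_1$ that belong to different neurons are orthogonal, and each has norm at least $\alpha$. Thus $\phi_1(M_1M_1^\top)\ge\log\alpha^2$. Chain the two inequalities over $l=1,\dots,L-1$, and apply Markov's inequality to $\sum_l\zeta_l$. With probability at least $0.99$,
$$p^\top Q_{L-1}p\ge\Theta^2,\qquad\text{where }\Theta=(\alpha^2/C)^L\,\Gamma.\tag{7}$$

Condition on $\mathcal F_{L-2}$ and $\Delta_{L-1}$, so that only $g=g_{L-1}$ and $y$ remain random. Assume that (7) holds and that $\varepsilon\le\kappa^{-L}$. Define
$$v=\frac{Q_{L-1}p}{p^\top Q_{L-1}p}.$$
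Then $p^\top v=1$ and $\|\hat J_{L-1}v\|=(p^\top Q_{L-1}p)^{-1/2}\le\min(1/\Theta,\kappa)$. Since $\|v\|\le\kappa^{L-1}\|\hat J_{L-1}v\|$, it follows that
$$\|J_{L-1}v\|+\varepsilon\|v\|\le2/\Theta,\qquad\|v\|\le\kappa^L.$$

Write $X=X(g,y)$ and put $g'=g+2\omega v$. Because $\Pi_{L-1}v=v-p/\|p\|^2$, we have
$$X(g',+1)-X(g,-1)=2\omega^Lv.$$
If $g,g'\in\mathcal K$, both points lie in $B_{L-2}$. By (5), the corresponding outputs $t_+$ and $t_-$ of $h_V$ then satisfy
$$|t_+-t_-|\le2\tilde\rho\,(\|J_{L-1}v\|+\varepsilon\|v\|)\le4\tilde\rho/\Theta.$$

If $\tilde\rho\le\Theta/4$, this difference is at most one, which implies $\ell(t_+)+\ell(-t_-)\ge1$. Indeed, either one of the two terms equals one, or $t_-<0<t_+$ and the sum is $2-(t_+-t_-)$.

The translation $g\mapsto g'$ preserves volume, and
$$\mathbb P(g'\notin\mathcal K)\le8N\omega\|v\|/\alpha\le\kappa^{-4}.$$
So the conditional loss is at least $(1-\kappa^{-4})/2$. Combining this with (7) and Lemma A.5,
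$$\mathcal L_P(h_V)\ge\tfrac12(0.99-2\kappa^{-4})(1-\kappa^{-4})\ge0.49.\qquad∎$$

### A.6 Proof of Proposition 3.3

Let $A$ be a standard Gaussian $c\times n$ matrix. Balance is invariant under scaling, so we may write $w=A\Pi$, where $\Pi$ is the identity or the projection onto $\mathbf 1^\perp$. We may also assume $n\ge C/\eta^2$. The standard spectral norm estimate gives $\|w\|_2\le3\sqrt n$, except with probability $e^{-n/2}$.

**Condition (B1).** Let $g$ be a standard Gaussian vector. For a compact subset $Y$ of the unit ball of $\mathbb R^n$, Gordon's (1985) min–max inequality gives
$$\mathbb E\min_{\|b\|=1}\max_{z\in Y}b^\top Az\ge\mathbb E\max_{z\in Y}g^\top z-\sqrt c.$$
Put $K=6/\sqrt\eta$. Let $D=[0,K]$ in the uncentered case and $D=[-K,K]$ in the centered case. Let $Y$ be the intersection of the unit ball with $(2/\sqrt n)D^n$.

Let $t$ be obtained by clipping each coordinate of $g$ to $D$, and put $\mu^2=\mathbb Et_1^2$. In the two cases, $\mu^2\ge\frac12-3/K^2$ and $\mu^2\ge1-3/K^2$ respectively. In both, $\mu\ge1/2$ and $\mu-\sqrt{c/n}\ge\eta/24$.

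The vector $z=t/\max(\|t\|,\mu\sqrt n)$ lies in $Y$. Since $g^\top t\ge\|t\|^2$,
$$g^\top z\ge\mu\sqrt n-2\big|\|t\|-\mu\sqrt n\big|.$$
The last absolute value has mean at most $\sqrt3/\mu$, because $\operatorname{Var}\|t\|^2\le3n$. Replacing $z$ by $\Pi z$ changes the mean of $g^\top z$ by at most one.

Apply Gordon's inequality to $\Pi Y$, followed by Gaussian concentration for the min–max, which is $1$-Lipschitz in $A$. Except with probability $e^{-\eta^2n/C}$,
$$\max_{z\in Y}b^\top wz\ge\eta\sqrt n/50\qquad\text{for all unit }b.$$
The left side is at most $(4K/\sqrt n)\|\sigma(w^\top b)\|_1$. In the centered case this uses $\|w^\top b\|_1=2\|\sigma(w^\top b)\|_1$. Hence (B1) holds with $\alpha=\eta^2/C$.

**Condition (B2).** Split the columns into two nonempty groups. Within either group, each entry of $w$ is Gaussian with variance at least $1/2$ conditionally on the preceding entries of that group. Any such variable $Z$ has $\mathbb E|Z|^{-1/2}\le C$. Cauchy–Schwarz across the two groups gives $\mathbb E\prod_{i,j}|w_{ij}|^{-1/4}\le C^{cn}$. By Markov's inequality, the geometric mean is at least $1/C$, except with probability $e^{-n}$. ∎

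### A.7 Proof of Theorem 3.6

Let $q$ maximize $\sum_lH(q_l)$, and write $q(v)$ for the probability of visiting neuron $v$. Differentiating the objective toward the point mass at a path $\pi$ shows that
$$\prod_{l=1}^Lq(\pi_l)\ge\Gamma(G)^{-2}.\tag{8}$$
No factor vanishes, since otherwise the derivative would be $+\infty$. Averaging the logarithm of (8) over $q$ shows that equality holds on the support of $q$.

**Upper bound.** Set $\lambda_v=1$ for input neurons, and otherwise set
$$\lambda_v=\sqrt{q(v)}\,\min_{u\in\operatorname{pred}(v)}\lambda_u.$$
Multiply the weights from $u$ to $v$ by $\lambda_v/\lambda_u\le\sqrt{q(v)}$. By homogeneity, the value of each neuron $v$ is multiplied by $\lambda_v$.

The probabilities $q(v)$ in a layer sum to one. The full matrix of layer $l$ therefore has Frobenius norm at most $\max_j\|w_j^l\|_F$ after this change. By (8), the output has been multiplied by at least $1/\Gamma(G)$. Rescaling the last layer gives $\operatorname{cost}(f_w)\le\Gamma(G)\rho(w)$.

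**Lower bound.** By Carathéodory's theorem, we may assume that $q$ is supported on at most $|G|$ paths. Put $d'=(L+1)|G|$ and take $\lfloor d'q(\pi)\rfloor$ copies of each path $\pi$. The total number $d$ of copies satisfies $d\le d'\le(1+1/L)d$.

Consider a convolutional network with $k_1=\dots=k_{L-1}=1$ and $k_L=d$. Its channel counts are $c_l=(2L-l)c$ for $l<L$, where $c=\lceil(L\log|G|)^C\rceil$. Proposition 3.3 with $\eta=1/(2L)$ supplies $1/(CL^2)$-balanced filters $\bar w$. Theorem 3.2 then gives a distribution on which the loss is at least $0.49$ whenever
$$\tilde\rho(V)\le(L\log|G|)^{-CL}\,d^{(L-1)/2}\rho(\bar w).\tag{9}$$

This network consists of $d$ chains that meet only at the output. Run one chain along each chosen copy of a path of $G$, using private channels, and set all unused channels to zero. On a copy of $\pi$, multiply the weights of layer $l<L$ by $q(\pi_l)^{-1/2}$. Divide the last filter by $\Gamma(G)$. By equality in (8), the resulting network $f_w$ on $G$ computes the same function.

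At most $d'q(v)$ chains pass through a neuron $v$ of layer $l<L$, so its filter has squared Frobenius norm at most $d'\|\bar w^l\|_F^2$. Therefore
$$\Gamma(G)\rho(w)\le(d')^{(L-1)/2}\rho(\bar w)\le\sqrt e\,d^{(L-1)/2}\rho(\bar w).$$
Permuting the input coordinates and padding them with zeros does not help a fully-connected network. The claim now follows from (9). ∎
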